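\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\Rp}{\mathcal R_+}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf THE KOLMOGOROV DISTANCE, MAJORIZATION AND THE}
\vspace{2pt}
\centerline{\large\bf CONCENTRATION PARAMETER OF THE DIRICHLET PROCESS}
\vspace{.4cm}

\begin{quotation}
\small
\noindent {\it Abstract:}
Let $P_a$ be a Dirichlet process on $\mathbb R$ with concentration parameter $a$ and continuous base distribution $H$. We prove that, for every $0<\epsilon<1$, the probability that $P_a$ lies within Kolmogorov distance $\epsilon$ of $H$ is a strictly increasing function of $a$. This follows from a general inequality: the probability that a weighted empirical process stays between two horizontal lines is a Schur-concave function of the weights. The same is true for the Kuiper distance and for one concave boundary, but it is false for two curved boundaries. In particular, the two-sided Kolmogorov--Smirnov statistic decreases stochastically with the sample size, and the normalized generalized gamma and Pitman--Yor processes concentrate monotonically. We also show that, for every $a$ and every base distribution, the distance from $P_a$ to $H$ exceeds $\epsilon$ with probability at most $2e^{-2(a+1)\epsilon^2}$.

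\vspace{9pt}
\noindent {\it Key words and phrases:}
Dirichlet process, Kolmogorov--Smirnov statistic, majorization, peakedness, scale function, stochastic order.
\end{quotation}

\section{Introduction}

A nonparametric Bayesian analysis starts from a random distribution, and the standard choice is the Dirichlet process of Ferguson (1973). Let $H$ be a probability measure on $\mathbb R$ and let $a>0$. We write $P_a\sim DP(a,H)$ when $(P_a(A_1),\ldots,P_a(A_k))$ is Dirichlet distributed with parameters $(aH(A_1),\ldots,aH(A_k))$ for each finite Borel partition $A_1,\ldots,A_k$. Measures and their distribution functions will be identified, and
\[
d(F,H)=\sup_{x\in\mathbb R}|F(x)-H(x)|
\]
is the Kolmogorov distance. Given a sample of size $n$ from $P_a$, with empirical distribution $F_n$, the posterior is
\begin{equation}\label{post}
DP(a+n,H^*),\qquad H^*=\frac{aH+nF_n}{a+n}.
\end{equation}

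We shall work with the series of Sethuraman (1994), written as
\begin{equation}\label{series}
P_a=\sum_{i\ge1}J_i(a)\,\delta_{\theta_i},\qquad J_i(a)=e^{-\Gamma_{i-1}/a}-e^{-\Gamma_i/a}.
\end{equation}
Here $\Gamma_0=0$, the points $\Gamma_1<\Gamma_2<\cdots$ form a unit rate Poisson process, and the $\theta_i$ are i.i.d.\ with law $H$ and independent of the $\Gamma_i$.

The variable $P_a(A)$ has mean $H(A)$ and variance $H(A)(1-H(A))/(a+1)$. For this reason $a$ is called the concentration parameter, and one commonly says that raising $a$ makes $P_a$ more likely to be near $H$. Al Labadi and Zarepour (2011) start from this interpretation and study the limit $a\to\infty$. They obtain a Brownian bridge limit for $\sqrt a(P_a-H)$, a Gaussian limit for the quantile process, and a Glivenko--Cantelli theorem for $d(P_a,H)$. Related limit theorems are given by James (2008) and Hu and Zhang (2020), and for the posterior by Lo (1987) and Ray and van der Vaart (2021). The law of $d(P_a,H)$ is used for goodness-of-fit testing in Al Labadi and Zarepour (2014).

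A limit theorem does not compare two finite values of $a$. The closest result that does is due to Letac and Piccioni (2018), who proved that vector-valued means of $P_a$ decrease in the convex order. It implies that $E\,\psi(d(P_a,H))$ decreases with $a$ when $\psi$ is increasing and convex. It does not order the probabilities
\begin{equation}\label{ball}
\Pr\{d(P_a,H)\le\epsilon\}.
\end{equation}
Indeed, their theorem allows $H$ to have atoms, and then (\ref{ball}) can decrease as $a$ grows (Remark 2).

In this paper we prove that (\ref{ball}) is strictly increasing in $a$ for every continuous $H$ and every $0<\epsilon<1$. The reason is an inequality for fixed weights, Theorem 1, which is our main result. It says that making the weights $w_i$ more equal, in the sense of majorization, makes $d(\sum w_i\delta_{\theta_i},H)$ stochastically smaller. One special case is that the classical two-sided Kolmogorov--Smirnov statistic is stochastically decreasing in the sample size. We know of no earlier proof even of this case.

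The model for such a statement is the peakedness theorem of Proschan (1965) for weighted averages of symmetric log-concave variables, extended to vectors by Olkin and Tong (1988). Those results do not apply here, since a centered indicator function is neither symmetric nor log-concave. In risk theory, De Vylder and Goovaerts (2000) conjectured that replacing all claims by their average cannot raise a finite-time ruin probability; see also Kim, Kim and Kim (2021). That is a comparison of the present type for a single straight boundary. The Kolmogorov distance involves two boundaries at once, and Remark 1 shows that a two-sided comparison can fail when both one-sided comparisons hold. A stochastic comparison under majorization for a different quantity, the height of a random tree, appears in Addario-Berry and Donderwinkel (2024).

Section 2 contains the inequality and its consequences. It ends with a bound for the Dirichlet process that parallels the Dvoretzky--Kiefer--Wolfowitz inequality of Massart (1990) and applies also to the posterior (\ref{post}). The two lemmas on which Theorem 1 rests are proved in the appendices.

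\section{Monotonicity Properties of the Dirichlet Process}

Let $U_1,U_2,\ldots$ be i.i.d.\ uniform on $[0,1]$. For a nonnegative summable sequence $w=(w_i)$, put
\[
Z_w(t)=\sum_i w_i\big(I\{U_i\le t\}-t\big),\qquad 0\le t\le1 .
\]
Finite vectors are padded with zeros. The law of $Z_w$ does not depend on the order of the $w_i$. Taking $\theta_i=H^{-1}(U_i)$ in (\ref{series}), where $H^{-1}(u)=\inf\{x:H(x)\ge u\}$, gives
\begin{equation}\label{unif}
P_a(x)-H(x)=Z_{J(a)}(H(x)).
\end{equation}
Thus $d(P_a,H)\le\|Z_{J(a)}\|$, where $\|\cdot\|$ is the supremum norm, and equality holds when $H$ is continuous.

We write $v\preceq w$ if, for every $k$, the sum of the $k$ largest entries of $v$ is at most the corresponding sum for $w$. If the totals are also equal, then $v$ is majorized by $w$ and we write $v\prec w$. For finite vectors we use three standard facts (Marshall, Olkin and Arnold 2011). If $v\prec w$, then $v$ is a convex combination of permutations of $w$. Up to order, $v$ can also be reached from $w$ by finitely many moves that bring two entries closer together and preserve their sum. For integer vectors, these moves can be taken of the form $(j-1,k+1)\to(j,k)$ with $j\le k$. Finally, $X\st Y$ means that $\Pr\{X>t\}\le\Pr\{Y>t\}$ for all $t$.

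The first lemma concerns lattice paths in a strip that climb by at most one unit at a time. Its proof is in Appendix A.

\begin{lemma}\label{L1}
Let $0<x<r$ be integers. For a vector $\nu=(\nu_1,\ldots,\nu_N)$ of nonnegative integers, let $\mathcal N(\nu)$ be the number of permutations $\pi$ of $\{1,\ldots,N\}$ such that
\[
0<x+\sum_{l=1}^i\big(1-\nu_{\pi(l)}\big)<r\qquad\text{for } i=1,\ldots,N .
\]
If $\nu'$ is another such vector and $\nu'\prec\nu$, then $\mathcal N(\nu')\ge\mathcal N(\nu)$.
\end{lemma}

The second lemma concerns one curved boundary. Its proof is in Appendix B.

\begin{lemma}\label{L2}
Let $\phi$ be continuous and concave on $[0,1]$, and let $v\prec w$ be finite nonnegative vectors. Then $\Pr\{Z_v\ge-\phi\}\ge\Pr\{Z_w\ge-\phi\}$.
\end{lemma}

Here and below, an inequality between functions is required to hold on all of $[0,1]$. We can now prove the main result.

\begin{theorem}\label{T1}
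Let $v$ and $w$ be nonnegative summable sequences with $v\preceq w$.
\begin{enumerate}
\item[(i)] For all $\alpha,\beta\ge0$,
\[
\Pr\{-\alpha\le Z_v\le\beta\}\ \ge\ \Pr\{-\alpha\le Z_w\le\beta\}.
\]
In particular, $\|Z_v\|\st\|Z_w\|$.
\item[(ii)] $\sup Z_v-\inf Z_v\st\sup Z_w-\inf Z_w$.
\item[(iii)] For every continuous concave function $\phi$ on $[0,1]$,
\[
\Pr\{Z_v\le\phi\}\ge\Pr\{Z_w\le\phi\}\quad\text{and}\quad\Pr\{Z_v\ge-\phi\}\ge\Pr\{Z_w\ge-\phi\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first reduce to finite rational vectors with $v\prec w$. In (i), both sides vanish if $\alpha$ or $\beta$ is negative. Hence each part of the theorem is a family of statements $\Phi(Z_v)\st\Phi(Z_w)$, where $\Phi(z)$ is, respectively,
\[
\max\{\sup z-\beta,\,-\inf z-\alpha\},\qquad \sup z-\inf z,\qquad \sup(\pm z-\phi).
\]
These functionals are Lipschitz for the supremum norm. Also $\|Z_w-Z_{w'}\|\le\sum|w_i-w_i'|$, and the order $\st$ is preserved under convergence in distribution.

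Keeping the $n$ largest entries of each sequence preserves $v\preceq w$, so we may assume that both are finite. If $\eta=\sum w_i-\sum v_i>0$, append to $v$ a further $m$ entries equal to $\eta/m$. Once $\eta/m$ is smaller than every positive entry of $v$ and $w$, the enlarged vector is majorized by $w$. The new entries contribute a term to $Z_v$ that tends uniformly to zero as $m\to\infty$, by the Glivenko--Cantelli theorem. So we may assume $v\prec w$. Now write $v$ as a convex combination of permutations of $w$, and approximate the coefficients and the entries of $w$ by rationals. We may therefore assume that $v\prec w$ are rational vectors of length $n$ with common sum $c>0$.

The second inequality in (iii) is now Lemma \ref{L2}. Replacing each $U_i$ by $1-U_i$ turns $Z_w(t)$ into $-Z_w((1-t)-)$, and this gives the first.

For (i), let $M=2^mM_0$, where $M_0$ is a common denominator of all the entries, and let $N=Mc\ge n$. Define vectors of length $N$ by
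\[
\nu=(Mw_1,\ldots,Mw_n,0,\ldots,0),\qquad \nu'=(Mv_1,\ldots,Mv_n,0,\ldots,0).
\]
The indices $\lceil NU_1\rceil,\ldots,\lceil NU_n\rceil$ are distinct with probability at least $1-n^2/N$. Given that they are distinct, the sequence
\[
-MZ_w(i/N)=i-\sum_{l=1}^nMw_l\,I\{\lceil NU_l\rceil\le i\},\qquad i=1,\ldots,N,
\]
has the law of the partial sums of $1-\nu_{\pi(l)}$ for a uniform random permutation $\pi$. The same holds for $v$ and $\nu'$. Lemma \ref{L1}, with $x=\lfloor M\beta\rfloor+1$ and $r=x+\lfloor M\alpha\rfloor+1$, yields
\[
\Pr\{-\alpha\le Z_v(i/N)\le\beta\text{ for all }i\}\ \ge\ \Pr\{-\alpha\le Z_w(i/N)\le\beta\text{ for all }i\}-2n^2/N .
\]
Let $m\to\infty$. The grids are nested and the paths are right-continuous, so the two events decrease to those in (i).

For (ii), extend $Z=Z_w$ with period one and put $R=\sup Z-\inf Z$. For each $\tau$, the process $Z(\tau+\cdot)-Z(\tau)$ has the same law as $Z$. With $\lambda$ denoting Lebesgue measure, it follows that
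\[
\Pr\{-\alpha\le Z\le\beta\}=E\,\lambda\{\tau\in[0,1):\ \sup Z-\beta\le Z(\tau)\le\inf Z+\alpha\}.
\]
On the circle, $Z$ consists of at most $n$ linear pieces of slope $-c$, and almost surely their lower ends are at distinct heights. The measure on the right is therefore at most $n\alpha/c$, and it equals $(\alpha-(R-\beta)_+)_+/c$ for all small $\alpha$. By dominated convergence,
\[
\Pr\{R\le\beta\}=\lim_{\alpha\downarrow0}\ \frac c\alpha\,\Pr\{-\alpha\le Z_w\le\beta\}.
\]
The same formula holds for $v$, so (ii) follows from (i).
\end{proof}

\noindent\textbf{Remark 1.} Parts (i) and (iii) do not extend to two curved boundaries, even symmetric ones. Let
\[
\phi(t)=\tfrac1{14}+\tfrac12\min(t,1-t),\qquad v=(\tfrac13,\tfrac13,\tfrac13)\prec w=(\tfrac14,\tfrac12,\tfrac14).
\]
If $|Z_v|\le\phi$, the time $t$ of the first jump satisfies $t\le\phi(t)$ and $\frac13-t\le\phi(t)$. The first condition gives $t\le 9/63$ and the second gives $t\ge11/63$. So $\Pr\{|Z_v|\le\phi\}=0$. On the other hand, $|Z_w|<\phi$ whenever $(U_1,U_2,U_3)$ is near $(\frac18,\frac12,\frac78)$. Thus part (i) cannot be deduced from the convexity and symmetry of the band alone.

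\vspace{3mm}
We now return to the Dirichlet process.

\begin{theorem}\label{T2}
Let $H$ be continuous, $P_a\sim DP(a,H)$ and $P_b\sim DP(b,H)$, where $0<a<b$. Then
\begin{equation}\label{sandwich}
\frac ab\,d(P_a,H)\ \st\ d(P_b,H)\ \st\ d(P_a,H),
\end{equation}
and for every $0<\epsilon<1$,
\begin{equation}\label{strict}
\Pr\{d(P_a,H)\le\epsilon\}<\Pr\{d(P_b,H)\le\epsilon\}.
\end{equation}
Moreover, the Kuiper distance $\sup(P_a-H)-\inf(P_a-H)$ is stochastically decreasing in $a$. For $\alpha,\beta,\phi$ as in Theorem \ref{T1}, the probability that any one of
\[
H-\alpha\le P_a\le H+\beta,\qquad P_a\le H+\phi\circ H,\qquad P_a\ge H-\phi\circ H
\]
holds on all of $\mathbb R$, each considered separately, is nondecreasing in $a$.
\end{theorem}

\begin{proof}
The points $e^{-\Gamma_i/a}$, $i\ge1$, form a Poisson process $\Pi$ on $(0,1)$ with intensity $a\,dt/t$. The weights in (\ref{series}) are the lengths of the intervals into which $\Pi$ cuts $(0,1)$; call this sequence $w$. Let $\Pi'$ be an independent Poisson process with intensity $(b-a)\,dt/t$. The lengths $v$ of the intervals cut out by $\Pi\cup\Pi'$ are distributed as $J(b)$. Any $k$ intervals of the finer partition lie in at most $k$ intervals of the coarser one, so $v\prec w$. Condition on $\Pi$ and $\Pi'$, and apply Theorem \ref{T1} and (\ref{unif}). This proves the right half of (\ref{sandwich}) and the assertions that follow (\ref{strict}).

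For the left half of (\ref{sandwich}), use the same $\Gamma_i$ for both parameters. Since
\[
aJ_i(a)=\int_{\Gamma_{i-1}}^{\Gamma_i}e^{-t/a}\,dt\le bJ_i(b),
\]
we have $aJ(a)\preceq bJ(b)$. Theorem \ref{T1} then gives $a\|Z_{J(a)}\|\st b\|Z_{J(b)}\|$.

For (\ref{strict}), return to the first coupling. Put $\eta=(1-\epsilon)/2$. Choose $m$ so large that the vector $u$ of $m$ entries equal to $1/m$ satisfies $\Pr\{\|Z_u\|>\epsilon\}<\eta$. With positive probability, $\Pi$ has no point in $(\eta,1)$ and $\Pi'$ meets each of the intervals $(\frac{j-1}{2m},\frac j{2m})$, $j=1,\ldots,2m$. On this event $v\prec u$, so the conditional probability that $\|Z_v\|>\epsilon$ is less than $\eta$. On the same event $w_1\ge1-\eta$, so $Z_w(U_1)>\epsilon$ whenever $U_1<\eta$. The conditional probability that $\|Z_w\|>\epsilon$ is therefore at least $\eta$. The conditional comparison is thus strict with positive probability, and (\ref{strict}) follows.
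\end{proof}

In particular, a prior judgement of the form $\Pr\{d(P_a,H)\le\epsilon\}=p$, with $0<\epsilon<1$, is met by at most one value of $a$. The theorem also orders the simultaneous accuracy of the random quantiles.

\begin{corollary}
Let $H$ be continuous and $0<\epsilon<1$. Then
\[
\Pr\big\{|H(P_a^{-1}(u))-u|\le\epsilon\ \text{ for all }0<u<1\big\}
\]
is strictly increasing in $a$.
\end{corollary}

\begin{proof}
Let $\widetilde P_a$ be the image of $P_a$ under $H$. It is a Dirichlet process with uniform base measure, and $H\circ P_a^{-1}=\widetilde P_a^{-1}$. Reflecting the graph in the diagonal shows that $\sup_u|\widetilde P_a^{-1}(u)-u|=\sup_{0\le t\le1}|\widetilde P_a(t)-t|$. Now use (\ref{strict}).
\end{proof}

\noindent\textbf{Remark 2.} Continuity of $H$ cannot be dropped, and the Kolmogorov distance cannot be replaced by the error on one set. If $H(A)=0.1$, then $\Pr\{|P_a(A)-0.1|\le0.1\}$ tends to $0.9$ as $a\to0$, but equals $1-0.8^9<0.87$ at $a=10$. When $H$ is carried by two points and $A$ is one of them, this probability is (\ref{ball}).

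\vspace{3mm}
\noindent\textbf{Example 1 (Kolmogorov--Smirnov statistic).} Let $X_1,X_2,\ldots$ be i.i.d.\ with continuous law $H$, and let $D_n=d(F_n,H)$. The uniform probability vector of length $n+1$ is majorized by that of length $n$, while $(1,\ldots,1,0)\preceq(1,\ldots,1,1)$. Theorem \ref{T1} gives
\[
\frac n{n+1}\,D_n\ \st\ D_{n+1}\ \st\ D_n\qquad(n\ge1).
\]
At every level, therefore, the exact critical value $c_n$ is nonincreasing in $n$ and $nc_n$ is nondecreasing. The same holds for Kuiper's statistic. Similarly, if $(w_1,\ldots,w_n)$ is a probability vector and $m$ is a positive integer with $\max w_i\le1/m$, then
\[
D_n\ \st\ d\Big(\sum_{i=1}^n w_i\delta_{X_i},H\Big)\ \st\ D_m .
\]
So, among fixed weights, equal weights minimize the risk for every increasing loss function of the Kolmogorov distance. Also, the tabulated band for sample size $m$ is valid around the weighted estimator.

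\vspace{3mm}
\noindent\textbf{Example 2 (Other nonparametric priors).} Fix $0\le\sigma<1$ and let $L(x)=\int_x^\infty t^{-1-\sigma}e^{-t}dt$. The normalized generalized gamma process with mass parameter $a$ has decreasing weights proportional to $L^{-1}(\Gamma_i/a)$ (Ferguson and Klass 1972). The case $\sigma=1/2$ is the normalized inverse Gaussian process. The function
\[
-\frac{L(x)}{xL'(x)}=\int_1^\infty u^{-1-\sigma}e^{-x(u-1)}du
\]
is decreasing. Hence $t\mapsto\log L(e^t)$ is concave and decreasing, and so is its inverse. For $a<b$, it follows that $L^{-1}(\Gamma_i/b)/L^{-1}(\Gamma_i/a)$ is nondecreasing in $i$. After normalization the two sequences of weights cross once, and the one for $b$ is majorized by the one for $a$. By Theorem \ref{T1}, the Kolmogorov and Kuiper distances to a continuous base measure decrease stochastically in $a$. The Pitman--Yor process with parameters $0<\sigma<1$ and $\theta>0$ is obtained by taking $a$ to be $\sigma/\Gamma(1-\sigma)$ times an independent gamma variable of shape $\theta/\sigma$ (Pitman and Yor 1997, Proposition 21). Its distances to the base measure therefore decrease stochastically in $\theta$.

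\vspace{3mm}
The last theorem bounds the speed at which (\ref{ball}) approaches one. It needs no assumption on $H$. The plan of its proof, a reverse martingale followed by a saddle point argument, is the one used by Reeve (2024) for the empirical distribution function.

\begin{theorem}\label{T3}
Let $P_a\sim DP(a,H)$, with $a>0$ and $H$ arbitrary. For every $\epsilon>0$,
\[
\Pr\Big\{\sup_x\,(P_a(x)-H(x))>\epsilon\Big\}\le e^{-2(a+1)\epsilon^2},\qquad \Pr\{d(P_a,H)>\epsilon\}\le2e^{-2(a+1)\epsilon^2}.
\]
\end{theorem}

\begin{proof}
By (\ref{unif}) and reflection, it suffices to prove the first bound for uniform $H$ and $\epsilon<1$. For $0\le t\le1-\epsilon$, put
\[
\Psi(t,\kappa)=E\left[\Big(\frac{P_a(t)}{t+\epsilon}\Big)^{\kappa}\right].
\]
For $0<t_1<\cdots<t_k$, the ratios $P_a(t_i)/P_a(t_{i+1})$ and the variable $P_a(t_k)$ are independent. So $P_a(t)^\kappa/E[P_a(t)^\kappa]$ is a mean one martingale as $t$ decreases. Doob's inequality on finite grids, together with right-continuity, gives
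\begin{equation}\label{doob}
\Pr\Big\{\sup_{0\le t\le 1}\,(P_a(t)-t)>\epsilon\Big\}\le\inf_{\kappa\ge1}\ \max_{0\le t\le1-\epsilon}\Psi(t,\kappa).
\end{equation}

On this range $\Psi$ is continuous, and it is convex in $\kappa$. We check that it is unimodal in $t$. For $t>0$ we have $E[P_a(t)^\kappa]=\Gamma(a)\Gamma(at+\kappa)/\{\Gamma(a+\kappa)\Gamma(at)\}$. The integral formula for the digamma function then gives
\[
\frac{\partial}{\partial t}\log\Psi(t,\kappa)=a\int_0^\infty e^{-atu}\left[\frac{1-e^{-\kappa u}}{1-e^{-u}}-\kappa e^{-a\epsilon u}\right]du .
\]
The bracket has the sign of $\chi(u)=a\epsilon u+\log\frac{1-e^{-\kappa u}}{\kappa(1-e^{-u})}$. Now $\chi(0+)=0$, $\chi(\infty)=\infty$, and
\[
4\chi''(u)=\frac1{\sinh^2(u/2)}-\frac{\kappa^2}{\sinh^2(\kappa u/2)}\ge0\qquad(\kappa\ge1).
\]
So for some $u_0\ge0$ the bracket is nonpositive on $(0,u_0)$ and nonnegative on $(u_0,\infty)$. Then $e^{atu_0}\,\partial\log\Psi/\partial t$ is nonincreasing in $t$, which proves unimodality. By the minimax theorem of Sion (1958), the infimum and the maximum in (\ref{doob}) may be interchanged.

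Since $\Psi(0,\kappa)=0$ for $\kappa\ge1$, it remains to consider a fixed $t>0$. Marchal and Arbel (2017, Theorem 1) proved that a beta variable $X$ whose two parameters add up to $a$ satisfies $Ee^{s(X-EX)}\le e^{s^2/(8(a+1))}$ for all $s$. With $s=4(a+1)\epsilon$ and $\mu=s(t+\epsilon)$, this gives
\[
\sum_{k\ge0}e^{-\mu}\frac{\mu^k}{k!}\,\Psi(t,k)=E\,e^{s(P_a(t)-t-\epsilon)}\le e^{-2(a+1)\epsilon^2}.
\]
The left side is an average of the numbers $\Psi(t,k)$, and $\Psi(t,0)=1$ exceeds the right side. Hence $\Psi(t,k)\le e^{-2(a+1)\epsilon^2}$ for some integer $k\ge1$.
\end{proof}

\noindent\textbf{Remark 3.} For continuous $H$, the variable $\sqrt a\,d(P_a,H)$ converges to Kolmogorov's law, whose tail at $x$ is asymptotic to $2e^{-2x^2}$. So neither constant $2$ in Theorem \ref{T3} can be improved. By the Borel--Cantelli lemma, $d(P_{a_k},H)\to0$ almost surely whenever $a_k/\log k\to\infty$, whatever the joint law of the processes. Applied to (\ref{post}), the theorem shows that the band
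\[
H^*\pm\sqrt{\frac{\log(2/\gamma)}{2(a+n+1)}}
\]
has posterior probability at least $1-\gamma$ for every sample.

\vspace{3mm}
By (\ref{sandwich}), $d(P_a,H)$ decreases and $a\,d(P_a,H)$ increases stochastically when $H$ is continuous. We have not been able to decide whether $\sqrt a\,d(P_a,H)$ is stochastically increasing, which would make the convergence to Kolmogorov's law monotone as well.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Addario-Berry, L. and Donderwinkel, S. (2024). Random trees have height $O(\sqrt n)$. \emph{Ann. Probab.} \textbf{52}.

Al Labadi, L. and Zarepour, M. (2011). The Dirichlet process with large concentration parameter. arXiv:1109.5261.

Al Labadi, L. and Zarepour, M. (2014). Goodness-of-fit tests based on the distance between the Dirichlet process and its base measure. \emph{J. Nonparametr. Stat.} \textbf{26}, 341--357.

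Avram, F. and Vidmar, M. (2019). First passage problems for upwards skip-free random walks via the scale functions paradigm. \emph{Adv. Appl. Probab.} \textbf{51}, 408--424.

Barlow, R. E., Marshall, A. W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. \emph{Ann. Math. Statist.} \textbf{34}, 375--389.

De Vylder, F. and Goovaerts, M. (2000). Homogeneous risk models with equalized claim amounts. \emph{Insurance Math. Econom.} \textbf{26}, 223--238.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} \textbf{1}, 209--230.

Ferguson, T. S. and Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. \emph{Ann. Math. Statist.} \textbf{43}, 1634--1643.

Hu, Y. and Zhang, J. (2020). Functional central limit theorems for stick-breaking priors. arXiv:2011.10138.

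James, L. F. (2008). Large sample asymptotics for the two-parameter Poisson--Dirichlet process. \emph{IMS Collections} \textbf{3}, 187--199.

Kim, B., Kim, J. and Kim, J. (2021). De Vylder and Goovaerts' conjecture on homogeneous risk models with equalized claim amounts. \emph{Insurance Math. Econom.} \textbf{101}.

Letac, G. and Piccioni, M. (2018). Dirichlet curves, convex order and Cauchy distribution. \emph{Bernoulli} \textbf{24}, 1--29. Preprint: arXiv:1405.4744.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. \emph{Ann. Statist.} \textbf{15}, 360--375.

Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.} \textbf{22}. arXiv:1705.00048.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, New York.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} \textbf{18}, 1269--1283.

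Olkin, I. and Tong, Y. L. (1988). Peakedness in multivariate distributions. In \emph{Statistical Decision Theory and Related Topics IV}, Vol. 2, 373--383. Springer, New York.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} \textbf{25}, 855--900.

Proschan, F. (1965). Peakedness of distributions of convex combinations. \emph{Ann. Math. Statist.} \textbf{36}, 1703--1706.

Ray, K. and van der Vaart, A. (2021). On the Bernstein--von Mises theorem for the Dirichlet process. \emph{Electron. J. Stat.} \textbf{15}, 2224--2246.

Reeve, H. W. J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.

Sellke, T. (1983). On the asymptotic distribution of the size of a stochastic epidemic. \emph{J. Appl. Probab.} \textbf{20}, 390--394.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} \textbf{4}, 639--650.

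Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} \textbf{8}, 171--176.

Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, New York.

\endgroup

\appendix
\setcounter{section}{1}\setcounter{equation}{0}
\section*{Appendix A: Proof of Lemma 1}

We encode all the numbers $\mathcal N(\nu)$ in one generating function. An equalizing move then corresponds to a second order differential operator, and we show that this operator produces a series with nonnegative coefficients. Step 1 is a formal version of the classical scale function formula for skip-free walks (see Tak\'acs 1967; Avram and Vidmar 2019). The summation by parts in Step 4 is modelled on the proof by Barlow, Marshall and Proschan (1963) that convolution preserves an increasing failure rate.

\vspace{2mm}
\noindent\emph{Step 1: the generating function.}
Fix an integer $K$ larger than every entry of $\nu$. Let $\mathcal R$ be the ring of formal power series in $z_1,\ldots,z_K$ whose coefficients are real polynomials in $z_0$ and $z_0^{-1}$. Let $\Rp$ consist of the elements in which every monomial has a nonnegative coefficient. It is closed under sums and products.

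Define $W(n)\in\mathcal R$ by $W(n)=0$ for $n\le0$ and
\begin{equation}\label{rec}
\sum_{k=0}^Kz_kW(n+1-k)-W(n)=I\{n=0\},\qquad n\in\mathbb Z .
\end{equation}
Then $W(1)=z_0^{-1}$. For $n\ge1$, $W(n)$ reduces to $z_0^{-n}$ when $z_1=\cdots=z_K=0$, so it is invertible in $\mathcal R$. For $r\ge1$ and all integers $x,y$, put
\[
G_r(x,y)=\frac{W(x)W(y)}{W(r)}-W(x+y-r).
\]
Give a step of size $1-k$ the weight $z_k$, and give a path the product of the weights of its steps. We claim that, for $0<x,y<r$, the series $G_r(x,y)$ is the total weight of the paths from $x$ to $r-y$ that stay in $\{1,\ldots,r-1\}$.

This total weight belongs to $\mathcal R$, because the number of upward steps is determined by the other steps. By conditioning on the first step, it solves
\[
u(x)-\sum_{k=0}^Kz_k\,u(x+1-k)=I\{x=r-y\}\quad(0<x<r),\qquad u(x)=0\quad(x\le0\text{ or }x=r).
\]
By (\ref{rec}), $u(x)=G_r(x,y)$ solves the same system. When $z_1=\cdots=z_K=0$, the matrix of the system is triangular with unit diagonal. Its determinant is thus invertible in $\mathcal R$, the solution is unique, and the claim follows.

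If $x,y\le r$ and one of them is nonpositive or equals $r$, then $G_r(x,y)=0$. So, for every $r\ge1$,
\begin{equation}\label{pos1}
G_r(x,y)\in\Rp\qquad\text{for all }x,y\le r .
\end{equation}
If $x+y\le r+1$, then $W(x+y-r)$ is $0$ or $z_0^{-1}$. Using also $z_0W(1)=1$, we deduce that
\begin{equation}\label{pos2}
\frac{W(x)W(y)}{W(r)},\ \frac{W(x)}{W(r)},\ \frac1{W(r)}\ \in\Rp\qquad\text{whenever }x,y\ge1,\ x+y\le r+1 .
\end{equation}

Now let $x$ and $r$ be as in the lemma, and define $y$ by $r-y=x+N-\sum\nu_l$. We may assume $0<y<r$, since otherwise $\mathcal N(\nu)=\mathcal N(\nu')=0$. If $\nu$ has $m_k$ entries equal to $k$, then $\mathcal N(\nu)$ is $\prod m_k!$ times the coefficient of $\prod z_k^{m_k}$ in $G_r(x,y)$. Write $\partial_k=\partial/\partial z_k$. If $\nu$ consists of two entries $j,k$ and further entries with multiplicities $\mu_0,\ldots,\mu_K$, it follows that $\mathcal N(\nu)$ is $\prod\mu_l!$ times the coefficient of $\prod z_l^{\mu_l}$ in $\partial_j\partial_kG_r(x,y)$. Since $\nu'$ is reached from $\nu$ by moves $(j-1,k+1)\to(j,k)$, it suffices to prove that
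\begin{equation}\label{goal}
(\partial_j\partial_k-\partial_{j-1}\partial_{k+1})\,G_r(x,y)\in\Rp,\qquad 1\le j\le k<K .
\end{equation}

\noindent\emph{Step 2: differentiation.}
By (\ref{rec}), $\sum_nW(n)\zeta^n=(\sum_kz_k\zeta^{k-1}-1)^{-1}$ as a formal series in $\zeta$. With the convolutions $W_2=W*W$ and $W_3=W*W*W$, this gives
\[
\partial_kW(n)=-W_2(n+1-k),\qquad\partial_j\partial_kW(n)=2W_3(n+2-j-k).
\]
The second derivatives depend on $(j,k)$ only through $j+k$, so all terms containing them cancel in (\ref{goal}). Put $\rho=W(x)/W(r)$, $h=r-x\ge1$, and
\[
g_x(n)=G_r(x,n)=\rho W(n)-W(n-h),\qquad B_x=W*g_x .
\]
Define $g_y$ and $B_y$ in the same way with $y$ in place of $x$. Note that $g_x$ and $g_y$ vanish on $n\le0$, and that
\[
\partial_kW(x)-\frac{W(x)}{W(r)}\,\partial_kW(r)=B_x(r+1-k),
\]
with the same formula for $y$. By the quotient rule, the terms of $\partial_j\partial_kG_r(x,y)$ that contain no second derivative of $W$ add up to
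\[
\frac{B_x(r+1-j)B_y(r+1-k)+B_x(r+1-k)B_y(r+1-j)}{W(r)} .
\]
Set $p=r+1-k$ and $q=r+1-j$, so that $p\le q\le r$. The series in (\ref{goal}) is then $\Delta/W(r)$, where
\[
\Delta=B_x(p)B_y(q)+B_y(p)B_x(q)-B_x(q+1)B_y(p-1)-B_y(q+1)B_x(p-1).
\]

\noindent\emph{Step 3: two identities.}
Let $1\le n\le m\le r$ and $\delta\ge0$. Then
\begin{align}
W(n)W(m-\delta)-W(n-\delta)W(m)&=W(m)\,G_m(n,m-\delta),\label{id1}\\
W(n)g_x(m-\delta)-W(n-\delta)g_x(m)&=g_x(m)\,G_m(n,m-\delta)+W(n)\,G_m(m-h,m-\delta).\label{id2}
\end{align}
The first is the definition of $G_m$. The second follows on expanding the right side and using $g_x(m)+W(m-h)=\rho W(m)$. By (\ref{pos1}), applied with $m$ and with $r$, the expression (\ref{id1}) lies in $W(m)\Rp$ and the expression (\ref{id2}) lies in $\Rp+W(n)\Rp$. The latter statement holds equally with $g_y$ in place of $g_x$.

\vspace{2mm}
\noindent\emph{Step 4: summation by parts.}
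For integers $s,t$, let
\[
A(s,t)=W(p-s)W(q+1-t)-W(p-t)W(q+1-s).
\]
Expanding the convolutions gives
\[
\Delta=\sum_{s,t}A(s,t)\big[g_x(s)g_y(t-1)+g_y(s)g_x(t-1)\big].
\]
This sum, and those below, have finitely many nonzero terms. Since $A$ is antisymmetric, $\Delta=\Delta_{xy}+\Delta_{yx}$, where
\[
\Delta_{xy}=\sum_{s<t}A(s,t)\big[g_x(s)g_y(t-1)-g_x(s-1)g_y(t)\big].
\]
By symmetry it is enough to show that $\Delta_{xy}/W(r)\in\Rp$. Put
\[
C(s,t)=W(s)g_y(t-1)-W(s-1)g_y(t).
\]
The bracket in $\Delta_{xy}$ equals $\rho\,C(s,t)-C(s-h,t)$. Shifting $s$ in the second term gives
\begin{equation}\label{parts}
\Delta_{xy}=\sum_{s<t-h}\widetilde A(s,t)\,C(s,t)+\rho\sum_{t-h\le s<t}A(s,t)\,C(s,t),
\end{equation}
where
\[
\widetilde A(s,t)=\rho A(s,t)-A(s+h,t)=W(q+1-t)\,g_x(p-s)-W(p-t)\,g_x(q+1-s).
\]
Now $C(s,t)=0$ for $s\le0$, and $A(s,t)=\widetilde A(s,t)=0$ for $t>q$. So only pairs with $1\le s<t\le q\le r$ contribute. For these, Step 3 with $(n,m,\delta)=(s,t,1)$ gives
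\[
C(s,t)\in\Rp+W(s)\Rp .
\]
Step 3 with $(n,m,\delta)=(q+1-t,\,q+1-s,\,q+1-p)$ gives
\[
\widetilde A(s,t)\in\Rp+W(q+1-t)\Rp,\qquad A(s,t)\in W(q+1-s)\Rp .
\]
Finally,
\[
s+(q+1-t)\ \le\ s+(q+1-s)=q+1\ \le\ r+1 .
\]
Hence (\ref{pos2}) shows that $\widetilde A(s,t)C(s,t)/W(r)$ and $A(s,t)C(s,t)/W(r)$ lie in $\Rp$, and also that $\rho\in\Rp$. By (\ref{parts}), $\Delta_{xy}/W(r)\in\Rp$. This proves (\ref{goal}) and the lemma. \qed

\setcounter{section}{2}\setcounter{equation}{0}
\section*{Appendix B: Proof of Lemma 2}

If $\phi(0)<0$ or $\phi(1)<0$, both probabilities are zero. So assume $\phi\ge0$. Let $w=(w_1,\ldots,w_n)$, $n\ge2$, have sum $c$. It suffices to fix $w_3,\ldots,w_n$ and $s=w_1+w_2$, and to show that $\Pr\{Z_w\ge-\phi\}$ does not decrease when $w_1$ and $w_2$ move closer together. We rewrite the event in terms of thresholds, as in the epidemic construction of Sellke (1983).

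\vspace{2mm}
\noindent\emph{Step 1: thresholds.}
The function $\ell(t)=ct-\phi(t)$ is convex, with $\ell(0)\le0$ and $\ell\le c$. For $y\ge0$, the set $\{t:\ell(t)\le y\}$ is therefore an interval $[0,\Lambda(y)]$, and $\Lambda$ is concave. The variables $T_i=\max\{\ell(U_i),0\}$ have distribution function $\Lambda$ on $[0,\infty)$. Their law consists of a possible atom at $0$ and a nonincreasing density $f$ on $(0,\infty)$.

For $S\subset\{1,\ldots,n\}$ and $h\ge0$, define
\[
R_S(y)=y-\sum_{i\in S}w_iI\{T_i\le y\},\qquad Y_S(h)=\min\{y\ge0:R_S(y)\ge h\},
\]
and let $\mathcal E_S(h)$ be the event that $T_i\le Y_S(h)$ for all $i\in S$. As $R_S$ has no upward jumps, $R_S(Y_S(h))=h$. The function $Y_S$ is right-continuous and has slope one apart from finitely many upward jumps. If $i\in S$ and $S'=S\setminus\{i\}$, the definitions give
\begin{equation}\label{insert}
Y_S(h)=\begin{cases}Y_{S'}(h),&T_i>Y_{S'}(h),\\ Y_{S'}(h+w_i),&T_i\le Y_{S'}(h),\end{cases}
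\qquad\mathcal E_S(h)=\{T_i\le Y_{S'}(h)\}\cap\mathcal E_{S'}(h+w_i).
\end{equation}

The event $Z_w\ge-\phi$ says that $\sum w_iI\{U_i\le t\}\ge\ell(t)$ for all $t$. List the indices in increasing order of $U_i$, which also puts the $T_i$ in nondecreasing order. Almost surely, the event holds exactly when each $T_i$ is at most the total weight of the earlier indices. This is the event $\mathcal E_{\{1,\ldots,n\}}(0)$.

Let $S_0=\{3,\ldots,n\}$ and $Y=Y_{S_0}$. By two applications of (\ref{insert}), this event is the intersection of $\mathcal E_{S_0}(s)$ with the disjoint union
\[
\{T_1\le Y(0)<T_2\le Y(w_1)\}\ \cup\ \{T_2\le Y(0),\ T_1\le Y(w_2)\}.
\]
Integrating out $T_1$ and $T_2$, we obtain
\begin{equation}\label{mm}
\Pr\{Z_w\ge-\phi\}=m(w_1)+m(w_2)-m(0),\qquad m(h)=E\big[\Lambda(Y(0))\Lambda(Y(h));\ \mathcal E_{S_0}(s)\big].
\end{equation}
The function $m$ depends on $w_1,w_2$ only through $s$. So the lemma will follow if $m$ is concave on $[0,s]$.

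\vspace{2mm}
\noindent\emph{Step 2: a recursion.}
For a nonnegative measurable functional $X$ of a path $Y$, write
\[
\langle X\rangle_{S,s}=E\big[X(Y_S);\ \mathcal E_S(s)\big],
\]
and let $V(h)$ be the functional $\Lambda(Y(h))$. In this step $S$ and $s$ are arbitrary. Let $0\le h<h'\le s$, and let $\xi\ge0$ depend only on the path on $[0,h]$. We claim that
\begin{align}
\big\langle\xi\,(V(h')-V(h))\big\rangle_{S,s}=\int_h^{h'}\Big\{&\big\langle\xi f(Y(t))\big\rangle_{S,s}\nonumber\\
&+\sum_{i\in S}\big\langle\xi f(Y(t))\,(V(t+w_i)-V(t))\big\rangle_{S\setminus\{i\},\,s+w_i}\Big\}\,dt .\label{onestep}
\end{align}
The first term accounts for the continuous growth of $\Lambda(Y_S(t))$. We show that the sum accounts for its jumps.

Suppose that $Y_S$ jumps at $t>0$, and let $y=Y_S(t-)>0$. Then $R_S<t$ on $[0,y)$, $R_S(y-)=t$, and $R_S$ jumps at $y$. Almost surely the positive thresholds are distinct, so $y=T_i$ for exactly one $i\in S$. With $S'=S\setminus\{i\}$, we then have $T_i=Y_{S'}(t)$.

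Conversely, suppose that $T_i=Y_{S'}(t)$ for some $t\in(h,h']$. Almost surely $t$ is not one of the finitely many jump times of $Y_{S'}$. By (\ref{insert}), $Y_S=Y_{S'}$ on $[0,t)$ and $Y_S(t)=Y_{S'}(t+w_i)$. Hence $Y_S(t-)=T_i$, $\xi(Y_S)=\xi(Y_{S'})$, and the jump of $\Lambda\circ Y_S$ at $t$ is
\[
\Lambda(Y_{S'}(t+w_i))-\Lambda(Y_{S'}(t)).
\]
Since $t\le s$, the event $\mathcal E_S(s)$ occurs exactly when $\mathcal E_{S'}(s+w_i)$ does. Finally, $Y_{S'}$ is injective and piecewise a translation. So, given the other thresholds, the probability that $T_i=Y_{S'}(t)$ for some $t$ in a Borel set $D\subset(0,\infty)$ is $\int_Df(Y_{S'}(t))\,dt$. Summing over $i$ proves (\ref{onestep}).

\vspace{2mm}
\noindent\emph{Step 3: concavity.}
Each term of the sum in (\ref{onestep}) has the same form as the left side. It has one index fewer, the interval is $[t,t+w_i]\subset[0,s+w_i]$, and $\xi f(Y(t))$ depends only on the path on $[0,t]$. Start from $S=S_0$ and $\xi=V(0)$, and iterate until no indices remain. This gives $m(h')-m(h)=\int_h^{h'}\omega(t)\,dt$, where
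\[
\omega(t)=\sum_{k\ge0}\ \sum_{i_1,\ldots,i_k}\ \int\Big\langle V(0)\prod_{l=0}^kf\big(Y(t+u_1+\cdots+u_l)\big)\Big\rangle_{S_0\setminus\{i_1,\ldots,i_k\},\ s+w_{i_1}+\cdots+w_{i_k}}du .
\]
The inner sum is over ordered lists of distinct elements of $S_0$, and the integral is over $[0,w_{i_1}]\times\cdots\times[0,w_{i_k}]$. The variable $t$ now appears only inside the arguments of $f$. Every path $Y$ is increasing and $f$ is nonincreasing, so $\omega$ is nonincreasing on $(0,s]$. Thus $m$ is concave on $[0,s]$, and the lemma follows from (\ref{mm}). \qed

\end{document}
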